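# Mixtures of Two Gaussians Have an Asymptotic ML Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ML degree of an algebraic statistical model counts the complex critical points of its likelihood function. Likelihood inference for Gaussian mixtures is not algebraic, but their complex critical points can still be counted. We do this for mixtures of two $n$-dimensional Gaussians and every sample that lies on no quadric. The number of critical points of height at most $R$ is asymptotic to an explicit multiple of $R^{(n+1)(n+2)/2}$. The sample enters only through a periodic hyperplane arrangement, and the number of critical points per region tends to $2^{n+1}-2$. For equal covariance matrices it tends to $1$.

## 1 Introduction

Our goal is the following count.

**Theorem 1.** *Let $x_1,\dots,x_N\in\mathbb R^n$ lie on no quadric, and put $\rho=\binom{n+2}{2}$. Let $M(R)$ be the number of isolated complex critical points of height at most $R$, up to label switching, of the log-likelihood function for mixtures of two Gaussians. Let $r(R)$ be the number of regions of the periodic arrangement of the sample that lie in the ball of radius $R$. Then $r(R)\sim cR^\rho$ for an explicit $c>0$, and*
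$$\lim_{R\to\infty}\frac{M(R)}{r(R)}\;=\;2^{n+1}-2 .$$
*This holds whether or not multiplicities are counted.*

The height and the arrangement are defined in Section 2. Roughly, the height is the size of the quadratic polynomial in the exponent of the ratio of the two components. The arrangement consists of the real quadratic polynomials that take an odd multiple of $\pi$ as their value at some data point. For $n=1$, the hypothesis says that the sample has at least three distinct values.

The *maximum likelihood (ML) degree* of an algebraic model is the number of complex critical points for general data [6]. Améndola, Drton and Sturmfels [1] showed that ML estimates for Gaussian mixtures are transcendental, and concluded that these models have no ML degree. They also constructed samples of size $N$ with at least $N/2$ non-trivial real critical points. Later work has treated local maxima of the likelihood [10], certified computation [14] and the modes of the density [2], all over the real numbers. We know of no earlier count of the complex critical points. Theorem 1 says that there are infinitely many, and that the count still contains an integer which depends on the model alone. We call it the *asymptotic ML degree*.

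Our argument draws on two earlier ideas. Varchenko [15] proved that a product of positive powers of real affine forms has one critical point in each bounded region of their arrangement. Lemma 2(c) is a periodic version of this. Brownawell and Masser [5], and then Aslanyan, Kirby and Mantova [3], attach large solutions of exponential-algebraic equations to lattice points and to branches of an algebraic map. Their theorems require the exponents to vary independently. Our $N$ exponents lie in a space of dimension $\rho$, so this holds only for the smallest sample size $N=\rho$.

Densities of zeros are also known for generic systems of exponential sums with constant coefficients [11]. In the likelihood equations the unknowns occur outside the exponentials as well, and our sample need not be generic.

Section 2 splits the likelihood equations into a transcendental map that depends on the data and a rational map that does not. Theorem 1 is proved in Section 3, where we also find the limiting distribution of the critical points. Section 4 treats equal covariances.

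## 2 Splitting the Likelihood Equations

We choose affine coordinates in which the sample has mean zero and $\frac1N\sum_j x_jx_j^T$ is the identity. Repeated data points are allowed.

Let $V$ be the $\rho$-dimensional space of real symmetric matrices with rows and columns indexed by $0,\dots,n$. We extend $\langle Y,Y'\rangle=\operatorname{tr}(YY')$ bilinearly to $V_{\mathbb C}$, and write $\|\cdot\|$ for the Frobenius norm. Put
$$T(x)=\binom1x\binom1x^T,\qquad T_j=T(x_j),\qquad E=e_0e_0^T .$$
A matrix $Y$ represents the quadratic polynomial $\langle Y,T(x)\rangle$, and $E$ represents $1$. The $T_j$ span $V$ by hypothesis, and $\sum_jT_j=NI$. The *periodic arrangement* consists of the hyperplanes
$$\{Y\in V:\ \langle Y,T_j\rangle=(2m+1)\pi\},\qquad 1\le j\le N,\quad m\in\mathbb Z .$$

The complex parameter space $\Theta$ consists of the tuples $\theta=(\alpha,\mu_1,\mu_2,\Sigma_1,\Sigma_2,\tau)$, where $\alpha\ne0,1$, the $\Sigma_k$ are symmetric and invertible, and $\tau^2=\det\Sigma_2/\det\Sigma_1$. For $n=1$, the coordinate $\tau$ is the ratio of the standard deviations. With $q_k(x)=(x-\mu_k)^T\Sigma_k^{-1}(x-\mu_k)$, the density is
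$$f_\theta(x)=\det(2\pi\Sigma_2)^{-1/2}\Bigl[\alpha\tau\, e^{-q_1(x)/2}+(1-\alpha)\,e^{-q_2(x)/2}\Bigr].$$
The differential of $\ell=\sum_j\log f_\theta(x_j)$ is single-valued and holomorphic wherever no $f_\theta(x_j)$ vanishes. Its zeros there are the *critical points*. Label switching exchanges the two components and their weights, and inverts $\tau$.

Let $W\in V_{\mathbb C}$ represent $(q_2-q_1)/2$. The *height* of $\theta$ is
$$H(\theta)=\max\bigl\{\|W\|,\ |\alpha(1-\alpha)|^{\pm1},\ \|\mu_1\|,\ \|\mu_2\|,\ \|\Sigma_1\|,\ \|\Sigma_2\|\bigr\}.$$

Write $\alpha_1=\alpha$, $\alpha_2=1-\alpha$ and $A=\alpha\tau/(1-\alpha)$. Put $\gamma(z)=e^z/(1+e^z)$ and
$$P_k=\alpha_k\begin{pmatrix}1&\mu_k^T\\ \mu_k&\Sigma_k+\mu_k\mu_k^T\end{pmatrix},\qquad 
\Psi(U)=\frac1N\sum_{j=1}^N\gamma(\langle U,T_j\rangle)\,T_j .$$
The fixed-point equations of the EM algorithm [4, Section 9.2.2] read
$$P_1+P_2=I,\qquad P_1=\Psi\bigl(W+(\log A)E\bigr). \tag{1}$$
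The corner entry of the first equation is an identity. The partial derivatives of $\ell$ arise from the remaining entries by a linear transformation that is holomorphic and invertible on $\Theta$. So (1) defines the critical points, with their multiplicities.

Let $X\subset\Theta$ be defined by $P_1+P_2=I$. On $X$ we write $P=P_1$, so that $\alpha=P_{00}$. Block inversion shows that $\alpha_kP_k^{-1}-E$ represents $q_k$, and that $\det P_k=\alpha_k^{n+1}\det\Sigma_k$. Hence $X$ is an unramified double cover of the set of $P$ with $P_{00}\neq0,1$ and $\det P(I-P)\ne0$. On $X$ we have
$$W=\Phi(P):=\tfrac12\bigl[(1-\alpha)(I-P)^{-1}-\alpha P^{-1}\bigr],\qquad A^2=\Bigl(\frac{\alpha}{1-\alpha}\Bigr)^{n+3}\frac{\det(I-P)}{\det P}. \tag{2}$$
Clearing denominators in the first formula gives
$$2P(I-P)W=P-\alpha I. \tag{3}$$

We study $\Psi$ first. Consider the finitely many unit vectors $g\in V$ that are orthogonal to $\rho-1$ linearly independent $T_j$. Let $\mathcal F\subset V_{\mathbb C}$ be the union of the complex hyperplanes
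$$\langle g,P\rangle=\frac1N\sum_j\max\{0,\langle g,T_j\rangle\}. \tag{4}$$
They are spanned by the facets of the zonotope $\frac1N\sum_j[0,T_j]$. Its center $I/2$ does not lie in $\mathcal F$.

**Lemma 2.**

(a) *If $\Psi(U)$ stays in a compact set disjoint from $\mathcal F$, then $\operatorname{Re}U$ is bounded.*

(b) *If $U$ tends to a point $U_0$ at which some $\gamma(\langle U,T_j\rangle)$ has a pole, then $\|\Psi(U)\|\to\infty$.*

(c) *The solutions of $\Psi(U)=I/2$ are simple. They are the points $iY_C$, with exactly one $Y_C$ in each region $C$ of the periodic arrangement.*

*Proof.* (a) The hyperplanes $T_j^\perp$ cut $V$ into pointed cones whose rays are spanned by the vectors $g$. Suppose that $\|\operatorname{Re}U\|\to\infty$. Along a subsequence, $\operatorname{Re}U$ is a nonnegative combination of the rays of one cone, and the coefficient of some $g$ tends to infinity. Whenever $\langle g,T_j\rangle\neq0$, the number $\operatorname{Re}\langle U,T_j\rangle$ then tends to infinity with the same sign. So $\langle g,\Psi(U)\rangle$ tends to the right side of (4), a contradiction.

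(b) All residues of $\gamma$ equal $1$. Hence $N\langle U-U_0,\Psi(U)\rangle$ tends to the number of summands with a pole at $U_0$, which is positive.

(c) The equation is $\sum_j\tanh(\langle U,T_j\rangle/2)\,T_j=0$. Pair it with $\operatorname{Re}U$ and take real parts. Since $\operatorname{Re}\tanh z$ has the sign of $\operatorname{Re}z$, we get $U=iY$ with $Y\in V$. The equation now says that $Y$ is critical for $\sum_j\log|\cos(\langle Y,T_j\rangle/2)|$. Each region is bounded, and on it this function has negative definite Hessian and tends to $-\infty$ at the boundary. ∎

We turn to $\Phi$. Suppose that $\xi\in V$ has distinct eigenvalues, numbered $0,\dots,n$ in increasing order. For $S\subseteq\{0,\dots,n\}$, let $\Pi_S(\xi)$ be the spectral projection for the eigenvalues in $S$. We call $\xi$ *regular* if in addition it is invertible, no eigenvector is orthogonal to $e_0$, and $\Pi_S(\xi)\notin\mathcal F$ for all nonempty proper $S$. The number of these sets $S$ is
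$$\delta=2^{n+1}-2 .$$

The regular matrices form a dense open semialgebraic set. Only the density of the last condition needs an argument. The analytic function $O\mapsto\langle g,O\Pi_SO^T\rangle$ on $SO(n+1)$ ranges from the sum of the $|S|$ smallest eigenvalues of $g$ to the sum of the $|S|$ largest. It is constant only if $g$ is scalar. But $g$ is orthogonal to some $T_j$, and $\operatorname{tr}T_j>0$.

Fix a regular $\xi_0$, a small open ball $\mathcal O\subset V_{\mathbb C}$ centered at $i\xi_0$, and a large $t_0$. Let $\Gamma$ be the convex open set $\bigcup_{t\ge t_0}t\mathcal O$. On $\Gamma$ the spectral projections $\Pi_S(W)$ are holomorphic and close to $\Pi_S(\xi_0)$.

**Lemma 3.** *The part of $X$ where $W\in\Gamma$ consists of $2\delta$ sheets, each mapped biholomorphically onto $\Gamma$. There are two sheets for each nonempty proper $S$, and on them*
$$P=P_S(W)=\Pi_S(W)+O(1/\|W\|).$$
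*On each sheet, $\alpha$ is bounded away from $0$ and $1$, and $\log A$ has a holomorphic branch $L(W)$ with $\operatorname{Re}L=O(\log\|W\|)$ and $\operatorname{Im}L=O(1)$.*

*Proof.* Let $\lambda_a$ be the eigenvalues of $2W$, let $\Pi_a$ be its rank one spectral projections, and put $w_a=(\Pi_a)_{00}$. Then $|\lambda_a|\asymp\|W\|$ and $\sum_aw_a=1$, and each $w_a$ is close to a fixed positive number.

If $\Phi(P)=W$, then $P$ commutes with $W$, so $P=\sum_ap_a\Pi_a$. Equation (3) becomes
$$p_a(1-p_a)=\lambda_a^{-1}(p_a-\alpha)\quad(0\le a\le n),\qquad\text{where }\alpha=\sum_bw_bp_b. \tag{5}$$
These $n+1$ quadrics have no common zero at infinity, so they have at most $2^{n+1}$ solutions. When all $\lambda_a^{-1}$ are set to zero, the solutions are the points of $\{0,1\}^{n+1}$, and they are simple. The Implicit Function Theorem therefore yields all solutions, one within $O(1/\|W\|)$ of the indicator vector of each $S$.

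The empty set and the full set give $P=0$ and $P=I$, which are excluded. For every other $S$, the number $\alpha$ is close to a fixed point of $(0,1)$, and then (5) forces $p_a\ne0,1$. Thus $P_S(W)$ lifts to two points of $X$.

By (5), the product $p_a(1-p_a)$ has nearly constant argument and modulus $\asymp1/\|W\|$, and one of its factors is close to $1$. So each of $\alpha,1-\alpha,p_a,1-p_a$ stays in a fixed half-plane. Taking their logarithms in (2) gives the two branches $L$ and $L+\pi i$, with the stated bounds. ∎

## 3 Counting Critical Points

We begin with the constant in Theorem 1. For $J\subseteq\{1,\dots,N\}$, let $\Lambda_J$ be the additive group generated by the $T_j$ with $j\in J$. Put
$$\beta=\sum_{J}(-1)^{|J|-\rho}\operatorname{covol}(\Lambda_J), \tag{6}$$
where the sum is over those $J$ for which $\Lambda_J$ is a lattice of full rank in $V$. When all $T_j$ lie in one lattice, this is a rescaling of the known count of regions of a toric arrangement [13].

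**Proposition 4.** *We have $\beta>0$. For every continuous $\chi$ on $V$ with compact support,*
$$\lim_{R\to\infty}R^{-\rho}\sum_C\chi(Y_C/R)=\frac{\beta}{(2\pi)^\rho}\int_V\chi .$$
*In particular $r(R)\sim\beta\,\omega_\rho\,(R/2\pi)^\rho$, where $\omega_\rho$ is the volume of the unit ball in $V$.*

*Proof.* The regions are polytopes of bounded diameter. Fix a generic linear form, and assign each region to the vertex at which the form is largest. The number of regions assigned to a vertex is the absolute Möbius invariant of the central arrangement at that vertex [9, Section 3]. By Whitney's formula it equals $\sum_J(-1)^{|J|-\rho}$, where $J$ runs over the sets of indices whose hyperplanes pass through the vertex and whose $T_j$ span $V$.

A given spanning set $J$ occurs exactly at the points of $\pi E+2\pi\Lambda_J^*$, where $\Lambda_J^*=\{Y:\langle Y,\Lambda_J\rangle\subseteq\mathbb Z\}$. If $\Lambda_J$ is a lattice, these points form a translated lattice of density $\operatorname{covol}(\Lambda_J)/(2\pi)^\rho$. Otherwise $\Lambda_J^*$ is discrete of rank less than $\rho$, and the density is zero. Summing over $J$ gives the limit. Finally, $\beta>0$ because the regions have bounded volume. ∎

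For almost every sample the $T_j$ satisfy no integer relation. Then only sets of size $\rho$ contribute to (6), and $\beta$ is the volume of the zonotope $\sum_j[0,T_j]$. Rational samples behave differently.

**Example 5.** Let $n=1$. For almost every sample, Theorem 1 gives
$$M(R)\sim\frac{\sqrt2}{3\pi^2}\,R^3\sum_{j<k<l}\bigl|(x_j-x_k)(x_j-x_l)(x_k-x_l)\bigr|$$
in standardized coordinates. Now take $(1,\,1.2,\,2,\,2.2)$, the first sample in the family constructed in [1]. It is affinely equivalent to $(0,1,5,6)$, which has variance $6.5$. The four Vandermonde determinants of $(0,1,5,6)$ are $20,30,30,20$, with greatest common divisor $10$. Hence $\beta=\sqrt2\,(100-10)/6.5^{3/2}$, and $M(R)/R^3$ tends to $0.259\ldots$. For almost all nearby samples the limit is close to $0.288\ldots$. So this sample loses a tenth of the critical points to its arithmetic.

Our uniform estimates come from o-minimality. We call a set *definable* if it is definable in the real field with $\exp$ and all restricted analytic functions. This structure is o-minimal [8], and it defines the complex exponential on any horizontal strip of finite width. We use three standard facts about a definable family of sets; see [7, Chapter 3] and [16, Chapter 5].

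- **(O1)** The number of isolated points of a member is bounded.
- **(O2)** If the members lie in $[0,1]\times\mathbb R^m$ and have finite fibers over $[0,1]$, then each is a disjoint union of boundedly many points and graphs of continuous, coordinatewise monotone maps on open intervals.
- **(O3)** If the members have empty interior in a fixed box, then each meets a fraction $O(\varepsilon)$ of the cells of a grid of mesh $\varepsilon$, uniformly in the family.

Suppose that $\operatorname{Im}W$ is within bounded distance of $Y\in V$. Write
$$e^{\langle W,T_j\rangle}=\kappa_j\,e^{\langle W-iY,T_j\rangle},\qquad \kappa_j=e^{i\langle Y,T_j\rangle}, \tag{7}$$
and then regard $Y$ and $\kappa$ as independent parameters. This places our equations, restricted to the various unit cubes for $\operatorname{Im}W$, in one definable family. A small generic constant added to the equations splits an isolated solution of multiplicity $m$ into $m$ simple ones. So (O1) also bounds the sum of the multiplicities, and having a given multiplicity is a definable condition. We obtain the following bound, of a type that goes back to Khovanskii [12].

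**Lemma 6.** *The number of isolated critical points with $\operatorname{Im}W$ in a given unit cube, counted with multiplicity, is bounded independently of the cube.* ∎

Now fix a regular $\xi_0$ and one of the sheets in Lemma 3. Let $\mathcal O'\subset V$ be the ball about $\xi_0$ with half the radius of $\mathcal O$.

**Proposition 7.** *Let $\mathcal O$ be small enough and $t_0$ large enough. For large $R$, the critical points on the sheet with $\operatorname{Im}W\in R\mathcal O'$ are isolated and satisfy $\operatorname{Re}W=O(\log R)$. For $\chi\in C_c^1(\mathcal O')$, the sum over these points with multiplicity satisfies*
$$\lim_{R\to\infty}R^{-\rho}\sum\chi(\operatorname{Im}W/R)=\frac{\beta}{(2\pi)^\rho}\int_V\chi .$$

*Proof.* We deform the likelihood equations to the equation in Lemma 2(c). The complement of $\mathcal F$ in $V_{\mathbb C}$ is connected, so it contains a polygonal path $c(s)$, $0\le s\le1$, from $I/2$ to $\Pi_S(\xi_0)$. For $W\in\Gamma$ put
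$$G_s(W)=\Psi\bigl(W+sL(W)E\bigr)-\Bigl[c(s)+s\bigl(P_S(W)-\Pi_S(\xi_0)\bigr)\Bigr].$$
The zeros of $G_1$ are the critical points on the sheet. The zeros of $G_0$ are the points $iY_C$ in $\Gamma$.

For small $\mathcal O$ and large $t_0$, the term in square brackets stays in a compact set disjoint from $\mathcal F$. By Lemmas 2(a) and 3, all zeros satisfy $\operatorname{Re}W=O(\log\|W\|)$, uniformly in $s$. Those with $\operatorname{Im}W\in R\overline{\mathcal O'}$ are therefore at distance at least a constant times $R$ from the boundary of $\Gamma$. By Lemma 2(b), zeros cannot approach a pole, even when $s$ varies. Hence
$$\mathcal Z_R=\{(s,W):\ G_s(W)=0,\ \operatorname{Im}W\in R\overline{\mathcal O'}\}$$
is compact for large $R$.

We next show that these zeros are isolated. Let $(s,W_0)\in\mathcal Z_R$. The zeros of $G_s$ in the ball $\|W-W_0\|<\sqrt R$ form a closed analytic subset of it. Consider an irreducible component through $W_0$, and the holomorphic function $\varphi=\exp\langle W-W_0,W-W_0\rangle$. We have $\varphi(W_0)=1$ and
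$$\log|\varphi|=\|\operatorname{Re}(W-W_0)\|^2-\|\operatorname{Im}(W-W_0)\|^2 .$$
The first term is $O(\log^2R)$ on the component. So $|\varphi|<1/2$ on the part of it where $\|W-W_0\|\ge\sqrt R/2$. By the maximum principle, $\varphi$ is constant on the component, and that part is empty. The component is thus compact, so it is a point.

Let $h(s)$ be the sum of $\chi(\operatorname{Im}W/R)$ over the zeros of $G_s$, with multiplicity. Compactness and the conservation of multiplicities show that $h$ is continuous.

Divide $\mathcal Z_R$ according to the unit cube that contains $\operatorname{Im}W$, and then according to multiplicity. The map $P_S$ is semialgebraic, and $L$ is definable by its construction. By (7), the pieces therefore belong to one definable family, and the multiplicities are bounded. By (O2), each piece consists of boundedly many points and monotone arcs. Along such an arc $\operatorname{Im}W$ travels a distance at most $\rho$, so the total variation of $\chi(\operatorname{Im}W/R)$ is $O(1/R)$. There are $O(R^\rho)$ cubes. Since $h$ has no jumps, we conclude that
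$$|h(1)-h(0)|=O(R^{\rho-1}).$$
Proposition 4 evaluates $h(0)$. ∎

The sheets only see matrices $W$ that are nearly imaginary. We must show that the other critical points are rare.

**Lemma 8.** *There is a closed set $Z\subset V$ of measure zero with the following property. If critical points $\theta_m$ satisfy $H(\theta_m)\le R_m\to\infty$ and $W(\theta_m)/R_m\to\eta+i\xi$, with $\eta,\xi\in V$ and $\eta\ne0$, then $\xi\in Z$.*

*Proof.* We drop the index $m$. Equation (3) gives
$$P^{-1}=\frac{I-2(I-P)W}{\alpha},\qquad (I-P)^{-1}=\frac{I+2PW}{1-\alpha}.$$
So $\alpha$, $1-\alpha$, $P$, $I-P$ and their inverses are bounded by a power of $R$. By (2), we have $\log|A|=O(\log R)$.

Let $\epsilon_j$ be the sign of $\langle\eta,T_j\rangle$. If $\epsilon_j\neq0$, then the $j$-th value of $\gamma$ in (1) is exponentially close in $R$ to $1$ or $0$, according to that sign. So $P$ is exponentially close to a point $P'$ of the affine space
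$$F_\epsilon=\frac1N\sum_{\epsilon_j>0}T_j+\operatorname{span}_{\mathbb C}\{T_j:\epsilon_j=0\}.$$
The polynomial bounds show that $\Phi(P')$ is defined and that $\Phi(P')-W\to0$.

Let $V_\epsilon\subseteq V$ be the orthogonal complement of $\{T_j:\epsilon_j=0\}$, and let $d=\dim V_\epsilon$. Then $\eta\in V_\epsilon$, so $d\ge1$, and $\dim F_\epsilon=\rho-d$. The point $\eta+i\xi$ lies in the cone at infinity $K_\epsilon$ of the Zariski closure of $\Phi(F_\epsilon)$. This is a complex variety of dimension at most $\rho-d$. Thus $\xi$ belongs to the semialgebraic set
$$Z_\epsilon=\{\xi\in V:\ (V_\epsilon+i\xi)\cap K_\epsilon\ne\emptyset\}.$$

Suppose that $Z_\epsilon$ has interior. Partition $K_\epsilon$ into finitely many smooth locally closed subvarieties. By semialgebraic choice, on some open set there is a $C^1$ map $\xi\mapsto\eta(\xi)\in V_\epsilon$ such that $\eta(\xi)+i\xi$ stays in one of them. Let $B$ be the derivative of $\eta(\xi)$ at a point.

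The image of $B+i\,\mathrm{Id}$ lies in a complex tangent space of dimension at most $\rho-d$. So the $(-i)$-eigenspace of $B$ in $V_{\mathbb C}$ has dimension at least $d$. Since $B$ is real, so does its $i$-eigenspace, and $\operatorname{rank}B\ge2d$. This is impossible, because $B$ maps into $V_\epsilon$.

Hence each $Z_\epsilon$ has dimension less than $\rho$. We take $Z$ to be the closure of their finite union. ∎

It remains to control multiplicities.

**Lemma 9.** *On each sheet, the isolated degenerate critical points with $\|W\|\le R$ have total multiplicity $o(R^\rho)$.*

*Proof.* Put $\kappa(Y)=(e^{i\langle Y,T_j\rangle})_j$, and let the compact torus $\mathbb T$ be the closure of $\kappa(V)$. For $\kappa\in\mathbb T$, define $\Psi_\kappa$ by replacing each $e^{\langle U,T_j\rangle}$ in $\Psi$ with $\kappa_je^{\langle U,T_j\rangle}$. Put $G^\kappa(W)=\Psi_\kappa(W+L(W)E)-P_S(W)$.

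We claim that, for almost all $\kappa$, every zero of $G^\kappa$ is nondegenerate. Fix $\kappa$ and consider the equation
$$\Psi_\kappa(W+L(W)E+t)=P_S(W),\qquad (W,t)\in\Gamma\times V_{\mathbb C}.$$
Use $W$ and the argument of $\Psi_\kappa$ as coordinates. Since $dP_S$ is invertible, the equation has full rank, and it defines a complex manifold of dimension $\rho$. The values of $t$ that admit a degenerate solution $W$ are the critical values of the holomorphic projection to $t$. They lie in a countable union of complex submanifolds of positive codimension, and such a union meets $iV$ in a null set. So $\kappa\cdot\kappa(Y)$ has the claimed property for almost every $Y$. Fubini's theorem proves the claim.

Let $D$ be the set of $(Y,\kappa)\in V\times\mathbb T$ for which $G^{\kappa\cdot\kappa(-Y)}$ has a degenerate zero with $\|\operatorname{Im}W-Y\|\le1$. It is definable by (7), and null by the claim. In angular coordinates on $\mathbb T$, fact (O3) applies to the family
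$$D_R=\{(\xi,\kappa):\ \|\xi\|\le2,\ (R\xi,\kappa)\in D\}.$$

For $Y$ uniform in the ball of radius $2R$, the pair $(Y/R,\kappa(Y))$ becomes equidistributed as $R\to\infty$. This follows from the Riemann–Lebesgue lemma, since a non-trivial character of $\mathbb T$ pulls back to a non-trivial character of $V$. Letting $R\to\infty$ and then $\varepsilon\to0$ in (O3), we find that
$$\{Y:\ \|Y\|\le2R,\ (Y,\kappa(Y))\in D\}$$
has volume $o(R^\rho)$. This set contains the unit ball about $\operatorname{Im}W$ for each point that we are counting. By Lemma 6, these balls have bounded overlap, even when taken with multiplicity. ∎

*Proof (of Theorem 1).* Enlarge $Z$ so that it contains the matrices that are not regular, and the unit sphere. It remains closed and null. Let $\nu_R$ be $R^{-\rho}$ times the sum of the point masses at $\operatorname{Im}W/R$, over the isolated critical points in $\Theta$ of height at most $R$, with multiplicity. This measure is supported on the closed unit ball.

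Let $\chi$ be a $C^1$ function with compact support in the unit ball, disjoint from $Z$. By a partition of unity, we may assume that its support lies in one of the balls $\mathcal O'$ of Proposition 7. By Lemma 8 and compactness, the points that contribute to $\int\chi\,d\nu_R$ satisfy $\operatorname{Re}W=o(R)$ uniformly. For large $R$ they therefore lie on the $2\delta$ sheets over $\Gamma$.

Conversely, consider a critical point on one of these sheets with $\operatorname{Im}W/R$ in the support of $\chi$. It is isolated. By Lemma 3, all terms in its height other than $\|W\|$ are bounded. Its height is thus $\|\operatorname{Im}W\|+O(\log R)$, which is at most $R$ for large $R$. Proposition 7 now gives
$$\int\chi\,d\nu_R\ \longrightarrow\ \frac{2\delta\beta}{(2\pi)^\rho}\int_V\chi .$$

By Lemma 6, the limiting mass of $\nu_R$ on a neighborhood of $Z$ tends to zero as the neighborhood shrinks. So the total mass of $\nu_R$ tends to $2\delta\beta\omega_\rho/(2\pi)^\rho$. By Lemma 9, the same argument gives the same limit without multiplicities.

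Label switching preserves the height and sends $W$ to $-W$. By Lemma 6 it fixes only finitely many isolated critical points. Dividing by two and using Proposition 4, we obtain $M(R)\sim\delta\, r(R)$. ∎

The proof also shows where the critical points lie.

**Corollary 10.** *Choose $\theta$ uniformly among the isolated critical points in $\Theta$ of height at most $R$. As $R\to\infty$, the pair $(W/R,P)$ converges in law to $(i\xi,\Pi_S(\xi))$, where $\xi$ is uniform in the unit ball and $S$ is an independent uniform nonempty proper subset of $\{0,\dots,n\}$. Moreover, every polynomial in $\alpha,\mu_1,\mu_2,\Sigma_1,\Sigma_2$ that vanishes at all critical points vanishes on $X$.*

*Proof.* All sheets carry the same limiting measure, so the first statement follows from Lemma 3. If the second failed, then the critical matrices $P$, and hence their images $W=\Phi(P)$, would lie on a hypersurface. The leading form of an equation for the $W$ would vanish at $i\xi$ for all $\xi$ in the unit ball, which is impossible. ∎

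Thus, for each fixed sample, the only algebraic constraints on these parameters are that the mixture reproduces the sample mean and covariance. For $n=1$, the limit of $P$ is the projection onto a line with uniformly distributed angle $\phi$. The variances tend to zero, and $(\alpha,\mu_1,\mu_2)$ tends in law to $(\cos^2\phi,\tan\phi,-\cot\phi)$. Whatever the sample, the weights of the complex critical points follow the arcsine law in the limit, and their means follow the standard Cauchy law.

## 4 Equal Covariances

Consider the model with $\Sigma_1=\Sigma_2=\Sigma$ and $\tau=1$. Now $(q_2-q_1)/2=a+b\cdot x$ is affine. We therefore take $V=\mathbb R^{n+1}$, $\rho=n+1$, $T_j=(1,x_j)$ and $W=(a,b)$, and we replace both $E$ and $I\in V$ by $e_0$. The height, the arrangement, $\beta$, $M(R)$ and $r(R)$ are defined as before.

**Theorem 11.** *For equal covariances and any sample that lies on no hyperplane,*
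$$M(R)\sim r(R)\sim\beta\,\omega_{n+1}\,(R/2\pi)^{n+1}.$$
*So the asymptotic ML degree is $1$.*

*Proof.* Lemma 2, Proposition 4 and Lemma 6 are unchanged. The rest of Section 3 uses the model only through Lemma 3 and the polynomial bounds at the start of the proof of Lemma 8. We supply both.

Write $P=\alpha(1,\mu_1)=(e_0+w)/2$ with $w=(w_0,w')$. The likelihood equations are $P=\Psi(W+(\log A)e_0)$ with $A=\alpha/(1-\alpha)$, together with
$$\mu_2=-\frac{w'}{1-w_0},\qquad \Sigma=I_n-\frac{w'w'^T}{1-w_0^2}.$$
Substituting these into $b=\Sigma^{-1}(\mu_1-\mu_2)$ and $a=-b\cdot(\mu_1+\mu_2)/2$ gives
$$W=\Phi(P)=\frac{2w}{1-w\cdot w}-\frac{2w_0e_0}{1-w_0^2},\qquad W\cdot w=\frac2{1-w\cdot w}-\frac2{1-w_0^2}.$$
Since $1-w_0^2=4\alpha(1-\alpha)$, the quantities $w$, $A^{\pm1}$ and the inverses of both denominators are bounded by a power of the height.

If $b\cdot b\ne0$, then solving $\Phi(P)=W$ amounts to
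$$w=tW+\frac{2a}{b\cdot b}\,e_0,\qquad 2t=1-w\cdot w,$$
which is a quadratic equation for $t$. Call $\xi$ regular if $\xi\notin\mathbb Re_0$ and neither point $(e_0\pm\xi/\|\xi\|)/2$ lies in $\mathcal F$. This is a dense open semialgebraic condition. On the corresponding $\Gamma$, the two solutions are $w=\pm W/\sqrt{W\cdot W}+O(1/\|W\|)$. For both, $t\ne0$ and $\alpha$ is close to a fixed point of $(0,1)$, so $\log A$ has a bounded branch. Thus Lemma 3 holds with two sheets in place of $2\delta$, and with $(e_0\pm\xi_0/\|\xi_0\|)/2$ in place of $\Pi_S(\xi_0)$. ∎

**Example 12.** For $n=1$ and almost every sample, $M(R)\sim\frac{R^2}{4\pi}\sum_{j<k}|x_j-x_k|$ in standardized coordinates. Some of the critical points can be seen by hand. For the sample $(-1,1)$, the equations with $\alpha=1/2$ and $\mu_2=-\mu_1$ reduce to $\mu_1=\tanh(b/2)$ and $\sinh b=b$. The only real solution is $b=0$. The complex solutions come asymptotically two to each period $2\pi i$, one on each sheet, and their real parts grow logarithmically.

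## 5 Conclusion

The count of complex critical points for a mixture of two Gaussians is a product of two factors. One is the number of regions of a periodic arrangement, and it reflects both the geometry and the arithmetic of the sample. The other is an integer determined by the rational map $\Phi$. It equals $2^{n+1}-2$ for free covariances and $1$ for equal covariances.

**Remark 13.** This integer does not depend on the details of the height. The proof is the same if we use another norm for $W$, with the corresponding ball in the definition of $r(R)$, or if we raise the remaining terms of $H$ to fixed positive powers.

**Remark 14.** We leave two questions open. The first is whether the critical points counted here are all analytic continuations of a real ML estimate as the data vary. The second is the count for $k\ge3$ components. When $k>\rho$, the $k-1$ differences of exponents fill a variety of dimension at most $k(\rho-1)<(k-1)\rho$. The analogue of $\Phi$ is then no longer dominant, and a different argument is needed.
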